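# Convex Algorithms for Segmentation Models with Unknown Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the thresholding theorem of Chan, Esedoglu, and Nikolova to segmentation models whose intensities are unknown $H^1$ functions on the image domain. For two phases and any grayscale image, one convex problem yields a global minimizer over the region and both intensities when their difference is prescribed and nonnegative. For any number of phases, with no intensity information given, another convex problem yields a global minimizer when the image is continuous up to the boundary and the fidelity parameter is large enough.

## 1 Introduction

Region based segmentation has two kinds of unknowns: a partition of the image domain, and the intensities that approximate the image on its parts. The energies that couple them are not convex. Chan, Esedoglu, and Nikolova [8, Theorem 2] showed that this difficulty disappears when there are two phases and both intensities are known. An optimal region is then obtained by thresholding the solution of a convex problem.

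In applications the intensities are rarely known, and alternating between the region and the intensities brings the local minima back. If the intensities are a few constants, one can search through their values. Under uneven illumination they are functions, and the search is over an infinite dimensional space.

In this paper we move the intensities into the convex problem. We use a piecewise smooth model in which each intensity is penalized by its Dirichlet integral over the whole domain. The piecewise constant Mumford-Shah model is included as a limiting case.

Section 3 treats two phases, for every measurable image with values in $[0,1]$ and all values of the parameters. We assume that only the contrast $c_1-c_2\ge 0$ is given, and it may vary in space. Theorem 1 finds a global minimizer over the region and both intensities by thresholding a single function on the image domain. If the contrast is an unknown constant, only a search over one real number remains. We also prove that the convex problem of [8] has a unique, binary solution when the intensities are optimal and the contrast is positive. Binary solutions were observed numerically in [8].

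Section 4 treats $n$ phases with all intensities unknown. For every image, the convex problem introduced there comes within a factor $n$ of the best segmentation with ordered intensities (Theorem 2). If the image is continuous up to the boundary and the fidelity parameter exceeds a threshold depending on the data, it gives an exact global minimizer (Theorem 3). For such images, both the restriction to two phases and the restriction to known intensities are thus removed.

## 2 Previous Work

The theorem of [8], which builds on Strang [19], concerns the energy

$$\tilde E(u)=\int_D|\nabla u|+\lambda\int_D\big\{(c_1-f)^2-(c_2-f)^2\big\}u\,dx,\qquad 0\le u\le 1. \tag{1}$$

It states that almost every level set of a minimizer is an optimal region for the given $c_1,c_2$. Refinements with the intensities still fixed include uniqueness for generic values of a parameter [7] and a posteriori error bounds [4].

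For two unknown *constants*, the closest work is that of Strandmark, Kahl, and Overgaard [18]. They observe that once $c_1-c_2$ is fixed, one total variation problem handles all values of $c_1+c_2$, and they search over the difference; see also [6]. The piecewise constant cases of Theorem 1 and Corollary 1 are essentially theirs. Brown, Chan, and Bresson [5] and Bae, Yuan, and Tai [3] give convex relaxations for several phases with unknown constants, but their exactness is not guaranteed in advance. For several phases with known intensities, a relaxation can be rounded at the loss of a factor two [12]. Models with smooth intensities or a smooth additive bias [21, 11, 23] are minimized by descent or alternation. We know of no earlier convex formulation that is proved to minimize such a model jointly in the regions and the smooth intensities.

Our tools have a long history. Extending a submodular energy through level sets is due to Lovász [13], and to Bach [2] for continuous variables. Topkis [20] showed that partial minimization preserves submodularity; see [1] for quadratic problems. Our representation of a function by its subgraph is that of Ishikawa [10] and Pock et al. [16]. Submodular upper bounds are used in [17], and the one in Section 4 is related to the Monge property of scalar quantization [22].

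## 3 Two Phases with Given Contrast

Throughout, $D\subset\mathbf R^N$ is a bounded, connected, open set with Lipschitz boundary, $f:D\to[0,1]$ is measurable, $\lambda>0$, and $0<\alpha\le\infty$. We use standard facts on sets of finite perimeter, for which see [14]. For $\Sigma\subset D$ and $c_1,c_2\in H^1(D)$, let

$$MS(\Sigma,c_1,c_2)=\mathrm{Per}(\Sigma;D)+\lambda\int_\Sigma(c_1-f)^2+\lambda\int_{D\setminus\Sigma}(c_2-f)^2+\frac{\lambda\alpha}{2}\int_D\big(|\nabla c_1|^2+|\nabla c_2|^2\big). \tag{2}$$

When $\alpha=\infty$, the intensities are required to be constant and their gradient terms are dropped. This gives the model of [8]. When $\alpha<\infty$ and $c_1-c_2$ is a nonzero constant, (2) is the piecewise smooth Mumford-Shah energy of $c_1\mathbf 1_\Sigma+c_2\mathbf 1_{D\setminus\Sigma}$.

Introduce the *contrast* $\delta=c_1-c_2$ and the *illumination* $b=(c_1+c_2)/2$. With $g_\Sigma=f+\delta/2-\delta\mathbf 1_\Sigma$, we have

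$$MS=\mathrm{Per}(\Sigma;D)+\lambda\int_D\big\{(b-g_\Sigma)^2+\alpha|\nabla b|^2\big\}+\frac{\lambda\alpha}{4}\int_D|\nabla\delta|^2. \tag{3}$$

For $0<\tau<\infty$, let $G_\tau=(I-\tau\Delta)^{-1}$ with Neumann boundary conditions. Let $G_\infty$ be the averaging operator over $D$. We need two known properties.

* **(G1)** $G_\tau$ has a symmetric kernel with $\int_DG_\tau(x,x')\,dx'=1$ and $\inf G_\tau>0$. Indeed, for finite $\tau$ the kernel is $\int_0^\infty e^{-t}p_{\tau t}\,dt$, where the Neumann heat kernel $p_t$ is symmetric, nonnegative, of unit mass, and tends uniformly to $1/|D|$ as $t\to\infty$ [9].
* **(G2)** $G_\tau$ maps $L^\infty(D)$ boundedly into a space of Hölder continuous functions on $\overline D$ [15].

Write $G=G_\alpha$ and $Q(g)=\langle g,g-Gg\rangle$, with the inner product of $L^2(D)$. Completing the square gives

$$\int_D(b-g)^2+\alpha|\nabla b|^2=Q(g)+\int_D(b-Gg)^2+\alpha|\nabla(b-Gg)|^2. \tag{4}$$

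Thus the best illumination for given $\Sigma$ and $\delta$ is $Gg_\Sigma$.

**Alternating minimization.** It is natural to alternate between this formula for $b$ and the minimization of (1). Both steps are solved globally, but the result can be arbitrarily bad even when the true contrast is known.

**Example:** Let $D=(0,1)^N$ and $\Omega=\{x\in D:x_1<a\}$, where $\frac12<a<1$. Take $f=\mathbf 1_\Omega$, $\delta\equiv1$, and $\alpha=\kappa^{-2}<\infty$. For $\Sigma=\emptyset$, the best intensities are $c_2=Gf$ and $c_1=c_2+1$. On $\Omega$,

$$c_2=1-\frac{\cosh(\kappa x_1)\sinh(\kappa(1-a))}{\sinh\kappa}\ \ge\ \frac12+\frac{\sinh(\kappa(2a-1))}{2\sinh\kappa}>\frac12 .$$

The coefficient of $u$ in (1) is $\lambda(1+2c_2-2f)$, which is therefore positive throughout $D$. So the iteration stays at $\Sigma=\emptyset$. Its energy $\lambda Q(f)$ tends to infinity with $\lambda$, while $MS(\Omega,1,0)=1$.

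**A Convex Problem for Region and Illumination:** Fix $\delta\in H^1(D)$, constant if $\alpha=\infty$, and define

$$E_\delta(u)=\int_D|\nabla u|+\frac\lambda2\iint_{D\times D}G(x,x')\delta(x)\delta(x')\,|u(x)-u(x')|\,dx\,dx'-2\lambda\int_D\delta\,(f-Gf)\,u\,dx. \tag{5}$$

If $\delta\ge0$, this energy is convex by (G1). Let

$$J_\delta(\Sigma)=\min\{MS(\Sigma,c_1,c_2):c_1-c_2=\delta\},\qquad C_\delta=\lambda Q(f+\delta/2)+\frac{\lambda\alpha}{4}\int_D|\nabla\delta|^2 .$$

**Proposition 1** *For every $u\in BV(D)$ with $0\le u\le1$,*

$$E_\delta(u)+C_\delta=\int_0^1J_\delta(\{u>\mu\})\,d\mu. \tag{6}$$

**Proof:** Let $\chi=\mathbf 1_\Sigma$. Expanding the quadratic form,

$$\begin{aligned}Q(g_\Sigma)&=Q(f+\delta/2)-2\langle\delta\chi,f-Gf\rangle-\langle\delta\chi,\delta-G\delta\rangle+\langle\delta\chi,\delta\chi-G(\delta\chi)\rangle\\&=Q(f+\delta/2)-2\langle\delta\chi,f-Gf\rangle+\langle\delta\chi,G(\delta(1-\chi))\rangle,\end{aligned}$$

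where we used $\chi^2=\chi$. By (3) and (4),

$$J_\delta(\Sigma)=C_\delta+\mathrm{Per}(\Sigma;D)-2\lambda\int_\Sigma\delta(f-Gf)+\lambda\iint_{\Sigma\times(D\setminus\Sigma)}G(x,x')\delta(x)\delta(x'). \tag{7}$$

Since the kernel is symmetric, the right side is $C_\delta+E_\delta(\chi)$. Now take $\Sigma=\{u>\mu\}$ and integrate in $\mu$. The coarea formula handles the perimeter. For the other terms, use $\int_0^1\mathbf 1_{\{u>\mu\}}\,d\mu=u$ and

$$\int_0^1|\mathbf 1_{\{u>\mu\}}(x)-\mathbf 1_{\{u>\mu\}}(x')|\,d\mu=|u(x)-u(x')|.$$

Fubini's theorem applies because $\langle|\delta|,G|\delta|\rangle<\infty$. □

**Theorem 1** *Let $\delta\ge0$. The convex problem $\min_{0\le u\le1}E_\delta(u)$ has a solution. For any solution $u$ and every $\mu\in[0,1)$, the triple*

$$\Sigma=\{u>\mu\},\qquad c_1=Gg_\Sigma+\frac\delta2,\qquad c_2=Gg_\Sigma-\frac\delta2$$

*is a global minimizer of $MS$ among all triples with $c_1-c_2=\delta$. Every such minimizer arises in this way. If $\delta>0$ a.e., any two optimal regions are nested, up to null sets.*

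**Proof:** By (7), $J_\delta$ is the perimeter plus bounded terms that are continuous under $L^1$ convergence of sets. So it is lower semicontinuous and attains its minimum $m$. By (6), $E_\delta+C_\delta\ge m$, with equality at the characteristic function of any minimizing set.

If $u$ is any solution, (6) forces $J_\delta(\{u>\mu\})=m$ for a.e. $\mu$. Given $\mu\in[0,1)$, choose such levels $\mu_k\downarrow\mu$. Then $\{u>\mu_k\}$ increases to $\{u>\mu\}$, which is optimal by lower semicontinuity. By (4), the stated intensities are the only ones that attain $J_\delta(\Sigma)$. This proves the first three assertions.

Finally, (7) and the submodularity of perimeter give

$$J_\delta(A)+J_\delta(B)\ge J_\delta(A\cup B)+J_\delta(A\cap B)+2\lambda\iint_{(A\setminus B)\times(B\setminus A)}G(x,x')\delta(x)\delta(x').$$

If $A$ and $B$ are optimal, the integral vanishes. When $\delta>0$ a.e., one of $A\setminus B$ and $B\setminus A$ must then be null. □

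**Remark:** Partial knowledge of the illumination can be included by adding $\lambda\beta\int_D(b-b_0)^2$ to (2), with $\beta\ge0$ and $b_0$ constant. The same proofs apply to the unknown $b-b_0$, with $f$ replaced by $f-b_0$ and $G$ by $((1+\beta)I-\alpha\Delta)^{-1}$. In the case $\beta=\infty$ we have $b=b_0$ and $G=0$, and (5) is exactly (1).

**Remark:** The sign of the kernel is essential. Suppose that another quadratic prior on $b$ leads to a symmetric kernel $G$ that is negative on $A\times B$, where $A$ and $B$ are balls with disjoint closures. For constant $\delta>0$, formula (7) gives

$$J_\delta(A\cup B)+J_\delta(\emptyset)>J_\delta(A)+J_\delta(B).$$

So the right side of (6) violates convexity at $(\mathbf 1_A+\mathbf 1_B)/2$. This already happens for affine illumination on $(0,1)$, where $G(x,x')=1+12(x-\frac12)(x'-\frac12)$.

We next allow the contrast to be an unknown constant.

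**Corollary 1** *The minimum of $MS$ over all triples with constant contrast equals*

$$\lambda Q(f)+\min_{\delta\in[0,1]}\ \min_{0\le u\le1}E_\delta(u).$$

*For any integer $M\ge1$, the following steps reach it to within $\lambda|D|/(16M^2)$:*

1. *Minimize $E_\delta$ for $\delta=(j-\frac12)/M$, $j=1,\dots,M$.*
2. *Keep the value of $\delta$ that gives the smallest minimum.*
3. *Threshold the corresponding solution as in Theorem 1.*

**Proof:** For constant $\delta$ of either sign, (7) reads

$$J_\delta(\Sigma)=\lambda Q(f)+\mathrm{Per}(\Sigma;D)+\lambda(q\delta^2-2p\delta),$$

where

$$q=\iint_{\Sigma\times(D\setminus\Sigma)}G(x,x'),\qquad p=\iint_{\Sigma\times(D\setminus\Sigma)}G(x,x')\big(f(x)-f(x')\big).$$

Here $|p|\le q$ and $q=Q(\mathbf 1_\Sigma-\frac12)\le|D|/4$. If $q=0$, the value of $\delta$ is immaterial. Otherwise the best contrast is $\delta^*=p/q\in[-1,1]$, and exchanging the phases changes its sign. By compactness, a minimizer therefore exists with $\delta^*\in[0,1]$. Moving $\delta^*$ to the nearest grid point costs $\lambda q(\delta-\delta^*)^2\le\lambda|D|/(16M^2)$. □

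Identity (4) also shows that at optimal intensities, problem (1) needs no thresholding.

**Claim 1** *Let $(\Sigma^*,c_1^*,c_2^*)$ minimize $MS$ among triples with contrast $\delta\ge0$, and form $\tilde E$ with $c_1^*,c_2^*$. Then, for $0\le u\le1$,*

$$\tilde E(u)-\tilde E(\mathbf 1_{\Sigma^*})\ge\frac{\lambda}{2|D|}\Big(\int_D\delta\,|u-\mathbf 1_{\Sigma^*}|\Big)^2 .$$

*In particular, if $\delta>0$ a.e., then $\mathbf 1_{\Sigma^*}$ is the only minimizer of (1).*

**Proof:** Let $e(\Sigma)=MS(\Sigma,c_1^*,c_2^*)-MS(\Sigma^*,c_1^*,c_2^*)$. Apply (4) with $b=Gg_{\Sigma^*}$ and $g=g_\Sigma$. Since $J_\delta(\Sigma)\ge J_\delta(\Sigma^*)$ and $G$ preserves integrals,

$$e(\Sigma)\ge\lambda\|G(g_{\Sigma^*}-g_\Sigma)\|_{L^2}^2\ge\frac{\lambda}{|D|}\Big(\int_D\delta(\mathbf 1_\Sigma-\mathbf 1_{\Sigma^*})\Big)^2 .$$

The function $e$ is submodular and vanishes at $\Sigma^*$. Hence

$$e(\Sigma)\ge e(\Sigma\cup\Sigma^*)+e(\Sigma\cap\Sigma^*)\ge\frac{\lambda}{2|D|}\Big(\int_{\Sigma\triangle\Sigma^*}\delta\Big)^2 .$$

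By the coarea formula, $\tilde E(u)-\tilde E(\mathbf 1_{\Sigma^*})=\int_0^1e(\{u>\mu\})\,d\mu$. Jensen's inequality finishes the proof. □

## 4 Several Phases with Unknown Intensities

We now prescribe nothing about the intensities and allow $n\ge2$ phases. A segmentation is a pair $(\ell,c)$. The labeling $\ell:D\to\{1,\dots,n\}$ has bounded variation, with jump set $S_\ell\subset D$ and phases $\Sigma_i=\{\ell=i\}$. The intensities $c=(c_1,\dots,c_n)$ belong to $H^1(D)$, and are constants if $\alpha=\infty$. The energy is

$$MS_n(\ell,c)=\mathcal H^{N-1}(S_\ell)+\lambda\sum_{i=1}^n\int_{\Sigma_i}(c_i-f)^2+\frac{\lambda\alpha}{2}\sum_{i=1}^n\int_D|\nabla c_i|^2 . \tag{8}$$

Every interface is counted once, and $n=2$ gives (2). Truncation does not raise the energy, so we assume $0\le c_i\le1$. Minimizers exist by the direct method.

We call a segmentation *ordered* if $c_1\ge\dots\ge c_n$ a.e. For constant intensities this can always be arranged by relabeling. An ordered segmentation is *consistent* if

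* the jumps of $\ell$ have size one $\mathcal H^{N-1}$-a.e., and
* $c_{i+1}\le f\le c_{i-1}$ a.e. on each $\Sigma_i$, where inequalities involving $c_0$ or $c_{n+1}$ are omitted.

For two phases, consistency only forbids placing a point darker than $c_2$ in the bright phase, or a point brighter than $c_1$ in the dark phase.

**An Upper Bound for the Energy:** For an ordered segmentation, put $A_i=\{\ell\le i\}$ and

$$\begin{aligned}MS_n^+(\ell,c)=\sum_{i=1}^{n-1}\mathrm{Per}(A_i;D)&+\lambda\sum_{i=1}^n\Big\{\int_{A_i}(c_i-f)_+^2+\int_{D\setminus A_{i-1}}(f-c_i)_+^2\Big\}\\&+\frac{\lambda\alpha}{2}\sum_{i=1}^n\int_D|\nabla c_i|^2 .\end{aligned}$$

The first sum is the integral over $S_\ell$ of the size of the jump, which lies between $1$ and $n-1$. On $\Sigma_j$, the fidelity integrands add up to

$$(c_j-f)^2+\sum_{i>j}(c_i-f)_+^2+\sum_{i<j}(f-c_i)_+^2 .$$

Each of the $n-1$ extra terms is at most $(c_j-f)^2$, and all of them vanish when $c_{j+1}\le f\le c_{j-1}$. Therefore

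$$MS_n\le MS_n^+\le n\,MS_n,\qquad\text{and}\qquad MS_n^+=MS_n\ \text{ on consistent segmentations.} \tag{9}$$

**The Convex Problem:** The unknowns are functions $u_1,\dots,u_{n-1}\in BV(D)$ and Borel functions $y_1,\dots,y_n:D\times[0,1]\to[0,1]$. They are subject to

$$0=u_0\le u_1\le\dots\le u_{n-1}\le u_n=1,\qquad y_1\le\dots\le y_n,\qquad t\mapsto y_i(x,t)\ \text{nondecreasing}. \tag{10}$$

When $\alpha=\infty$, the $y_i$ depend on $t$ only. A level $\mu\in(0,1)$ determines a labeling and ordered intensities by

$$\ell^\mu(x)=\min\{i:u_i(x)>\mu\},\qquad c_i^\mu(x)=\big|\{t\in[0,1]:y_i(x,t)\le\mu\}\big|. \tag{11}$$

Let

$$R(y_i)=\int_0^1\int_D|\nabla c_i^\mu|^2\,dx\,d\mu,$$

where the inner integral is $+\infty$ if $c_i^\mu\notin H^1(D)$. If $y_i$ is smooth and rises from $0$ to $1$ with $\partial_ty_i>0$, a change of variables gives $R(y_i)=\iint|\nabla_xy_i|^2/\partial_ty_i\,dx\,dt$, as in [16]. Our energy is

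$$\begin{aligned}F(u,y)=\sum_{i=1}^{n-1}\int_D|\nabla u_i|&+2\lambda\sum_{i=1}^n\int_D\int_0^1\Big\{(t-f)_+(u_i-y_i)_++(f-t)_+(y_i-u_{i-1})_+\Big\}\,dt\,dx\\&+\frac{\lambda\alpha}{2}\sum_{i=1}^nR(y_i).\end{aligned} \tag{12}$$

The last sum is dropped when $\alpha=\infty$.

**Proposition 2** *The energy $F$ is convex on the convex set (10), and*

$$F(u,y)=\int_0^1MS_n^+(\ell^\mu,c^\mu)\,d\mu. \tag{13}$$

**Proof:** For $t\ne c_i^\mu(x)$, we have $t<c_i^\mu(x)$ if and only if $y_i(x,t)\le\mu$. Hence

$$(c_i^\mu-f)_+^2=\int_0^12(t-f)_+\mathbf 1_{\{y_i\le\mu\}}\,dt,\qquad(f-c_i^\mu)_+^2=\int_0^12(f-t)_+\mathbf 1_{\{y_i>\mu\}}\,dt .$$

Multiply these by $\mathbf 1_{\{u_i>\mu\}}$ and $\mathbf 1_{\{u_{i-1}\le\mu\}}$ respectively, and integrate using

$$\int_0^1\mathbf 1_{\{q\le\mu<p\}}\,d\mu=(p-q)_+\qquad\text{for }p,q\in[0,1].$$

Since $\{\ell^\mu\le i\}=\{u_i>\mu\}$, this and the coarea formula give (13).

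Only the convexity of $R$ is not evident. By the spectral theorem, for $c\in L^2(D)$ the quantity

$$\frac1\tau\langle c,c-G_\tau c\rangle=\frac1\tau\iint G_\tau(x,x')\big(c(x)-c(x')\big)_+^2\,dx\,dx'$$

increases to $\int_D|\nabla c|^2$ as $\tau\downarrow0$. The limit is $+\infty$ if $c\notin H^1(D)$. Also, $(p-q)_+^2$ is twice the area of $\{(s,t):q<s<t<p\}$. Take $c=c_i^\mu$ and integrate in $\mu$. Monotone convergence yields

$$R(y_i)=\sup_{\tau>0}\frac2\tau\iint G_\tau(x,x')\iint_{0<s<t<1}\big(y_i(x',s)-y_i(x,t)\big)_+\,ds\,dt\,dx\,dx',$$

which is a supremum of convex functionals. □

**Theorem 2** *The convex problem of minimizing $F$ subject to (10) has a solution. For any solution and a.e. $\mu\in(0,1)$, the following hold.*

1. *$MS_n(\ell^\mu,c^\mu)\le n\,MS_n(\ell,c)$ for every ordered segmentation $(\ell,c)$.*
2. *$MS_n(\ell^\mu,c^\mu)\le MS_n(\ell,c)$ for every consistent segmentation $(\ell,c)$.*

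*In particular, if some global minimizer of $MS_n$ is consistent, then $(\ell^\mu,c^\mu)$ is a global minimizer.*

**Proof:** By the direct method, $MS_n^+$ attains its minimum $m^+$ over ordered segmentations, say at $(\bar\ell,\bar c)$. Formula (13) gives $F\ge m^+$, with equality for $u_i=\mathbf 1_{\{\bar\ell\le i\}}$ and $y_i=\mathbf 1_{\{t\ge\bar c_i(x)\}}$. Thus solutions exist, and each satisfies $MS_n^+(\ell^\mu,c^\mu)=m^+$ for a.e. $\mu$. Both inequalities now follow from (9). □

**Exactness for Continuous Images:** It remains to prove consistency from hypotheses on the data alone. We first show that it follows from a gap between the intensities, using the classical elimination argument for minimal partitions (see [14]).

**Claim 2** *There is a constant $K$, depending only on $D$, with the following property. Let $(\ell,c)$ be a global minimizer of $MS_n$, with $f$ and the $c_i$ continuous in $D$. Suppose there are $\gamma,r>0$ such that*

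* *$c_i-c_{i+1}\ge\gamma$ in $D$ for all $i<n$;*
* *each $f-c_i$ changes by at most $\gamma/4$ between points at distance at most $r$;*
* *$\lambda\gamma^2r\ge K$.*

*Then $(\ell,c)$ is consistent.*

**Proof:** By the relative isoperimetric inequality, there is $I$ such that $|E|^{1-1/N}\le I\,\mathrm{Per}(E;D)$ whenever $E\subset D$ and $0<|E|\le|D|/2$. Choose $K$ with

$$e^{K/4}>\max\{2,\ |B_1|(8NI)^N\}.$$

Suppose that $f(x_0)=c_i(x_0)$ at some $x_0\in D$, and write $B_s=B_s(x_0)$. We show that $\ell=i$ a.e. in $B_{r/4}\cap D$. In $B_r\cap D$ we have $|f-c_i|\le\gamma/4$, and $|f-c_j|\ge3\gamma/4$ for $j\ne i$. So label $i$ is cheaper than any other by at least $m=\lambda\gamma^2/2$ per unit volume.

Let $E=D\setminus\Sigma_i$ and $v(s)=|E\cap B_s|$. Compare $\ell$ with the labeling that equals $i$ in $B_s\cap D$ and $\ell$ elsewhere. For a.e. $s<r$, the new interface on $\partial B_s$ has measure $v'(s)$, so minimality gives

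$$\mathrm{Per}(E;B_s\cap D)+m\,v(s)\le v'(s). \tag{14}$$

In particular $v'\ge mv$, and therefore

$$v(r/2)\le e^{-mr/2}v(r)\le e^{-K/4}\min\{|D|,\ |B_1|r^N\}<\min\Big\{\frac{|D|}2,\ \Big(\frac r{8NI}\Big)^N\Big\}.$$

Inequality (14) also gives $\mathrm{Per}(E\cap B_s;D)\le2v'(s)$. If $v(r/4)>0$, it follows that $(v^{1/N})'\ge1/(2NI)$ a.e. on $(r/4,r/2)$. Then $v(r/2)\ge(r/(8NI))^N$, a contradiction. Thus $v(r/4)=0$.

Now define a competitor $\ell'$. On the open set $\{c_{i+1}<f<c_i\}$, let $\ell'$ be the truncation of $\ell$ to $[i,i+1]$. Put $\ell'=1$ on $\{f>c_1\}$, $\ell'=n$ on $\{f<c_n\}$, and $\ell'=\ell$ elsewhere.

By the first part, $\ell'=\ell=i$ a.e. near each point where $f=c_i$. Near any other point, $\ell'$ is a fixed truncation of $\ell$. Hence $S_{\ell'}\subset S_\ell$ up to an $\mathcal H^{N-1}$-null set. The fidelity integrand is strictly smaller wherever $\ell'\ne\ell$, so minimality forces $\ell'=\ell$ a.e. Consequently $\ell$ takes at most two consecutive values near each point, and $c_{i+1}\le f\le c_{i-1}$ a.e. on $\Sigma_i$. □

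To find the gap, we consider the energy without its perimeter term:

$$W(c)=\int_D\min_i(c_i-f)^2+\frac\alpha2\sum_{i=1}^n\int_D|\nabla c_i|^2 .$$

We also record the equation for intensities that are optimal for a fixed partition, when $\alpha<\infty$. It is $-\frac\alpha2\Delta c_i=\mathbf 1_{\Sigma_i}(f-c_i)$ with Neumann conditions, or equivalently

$$c_i=G_{\alpha/2}\big(c_i+\mathbf 1_{\Sigma_i}(f-c_i)\big). \tag{15}$$

The argument of $G_{\alpha/2}$ lies in $[0,1]$. By (G2), all such intensities belong to a fixed compact subset of $C(\overline D)$.

**Claim 3** *Let $f\in C(\overline D)$ be nonconstant, and let $c_1\ge\dots\ge c_n$ minimize $W$. Then $c_i>c_{i+1}$ on $\overline D$ for all $i<n$.*

**Proof:** Let $\theta_i=(c_i+c_{i+1})/2$ and $\ell=1+\#\{i<n:\theta_i>f\}$. This labeling selects an intensity nearest to $f$ at each point. So $c$ is optimal for the corresponding partition, and it is continuous.

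Suppose that $d=c_i-c_{i+1}$ vanishes somewhere in $\overline D$. We show that $c_i$ and $c_{i+1}$ are then the same constant. This is clear if $\alpha=\infty$. Otherwise (15) gives $d=G_{\alpha/2}h$, where

$$h=d+\mathbf 1_{\Sigma_i}(f-c_i)-\mathbf 1_{\Sigma_{i+1}}(f-c_{i+1}).$$

Since $f\ge\theta_i$ on $\Sigma_i$ and $f<\theta_i$ on $\Sigma_{i+1}$, we have $h\ge d/2\ge0$. The kernel has a positive lower bound, so $h=0$ a.e. Then $d\equiv0$, and $f=c_i$ a.e. on $\Sigma_i$. The equation for $c_i$ now shows that it is constant.

Next, $\min_j|c_j-f|$ is positive at some $x_0\in D$. If it were not, all the $c_j$ would be constant by their equations. Then $f$ would take finitely many values, which is impossible for a nonconstant continuous function on a connected set.

Replace $c_{i+1}$ by the constant $f(x_0)$. The gradient terms do not change. Since $c_i$ is still available, $\min_j(c_j-f)^2$ increases nowhere, and it decreases near $x_0$. This contradicts minimality. □

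For the explicit bound below, write

$$W_k=\min_{a\in\mathbf R^k}\frac1{|D|}\int_D\min_i(a_i-f)^2 .$$

This is the $k$-means error of the histogram of $f$.

**Theorem 3** *Let $f\in C(\overline D)$, $n\ge2$, and $0<\alpha\le\infty$. There is $\lambda_0=\lambda_0(f,n,\alpha,D)$ such that the following holds for every $\lambda\ge\lambda_0$. If $(u,y)$ is any minimizer of the convex energy (12) subject to (10), then for a.e. $\mu\in(0,1)$ the segmentation (11) is a global minimizer of $MS_n$ over all labelings and all intensities, ordered or not.*

*If $\alpha=\infty$ and $f$ is nonconstant with Lipschitz constant $L$, one may take*

$$\lambda_0=\frac{\max\{K,\,32(n-1)\}\,L}{(W_{n-1}-W_n)^2},$$

*where $K$ is the constant of Claim 2.*

**Proof:** By Theorem 2, it suffices to find a consistent global minimizer. If $f$ is constant, take $\ell\equiv1$ and $c_i\equiv f$. Assume from now on that $f$ is nonconstant.

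Suppose that no consistent minimizer exists along some sequence $\lambda_k\to\infty$, and choose minimizers $(\ell^k,c^k)$. Any measurable labeling can be approximated in $L^1$ by labelings of bounded variation. Therefore

$$\limsup_kW(c^k)\le\limsup_k\lambda_k^{-1}MS_n(\ell^k,c^k)\le\inf W .$$

Along a subsequence, $c^k$ converges weakly in $H^1$ and uniformly to some $c$. Uniform convergence follows from (15), and is immediate for constants. By lower semicontinuity, $c$ minimizes $W$.

Sorting the components of $c$ pointwise does not change $W$. Indeed, sorting is a finite sequence of replacements of two components by their maximum and minimum, and each preserves $\sum_i|\nabla c_i|^2$ a.e. By Claim 3, the sorted components are separated by some $2\gamma>0$ on $\overline D$. Since $c$ is continuous and $D$ is connected, a single permutation sorts $c$ everywhere.

Relabel each $(\ell^k,c^k)$ by this permutation. For large $k$ we then have $c_i^k-c_{i+1}^k\ge\gamma$. The functions $f-c_i^k$ are equicontinuous, so the second hypothesis of Claim 2 holds with a radius $r$ independent of $k$. Once $\lambda_k\gamma^2r\ge K$, the minimizer is consistent. This contradiction proves the first assertion.

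For the second, let $\eta=W_{n-1}-W_n$. We have $\eta\le W_1\le\frac14$. Also $\eta>0$, since otherwise repeating one of $n-1$ optimal constants would contradict Claim 3.

Let $1\ge a_1\ge\dots\ge a_n\ge0$ attain $W_n$, and put $\theta_i=(a_i+a_{i+1})/2$. For $0<t<\eta/8$, consider the labeling with $\{\ell\le i\}=\{f>\theta_i+t\}$ for $i<n$. Its squared error exceeds $\min_i(a_i-f)^2$ at any point by at most

$$\sum_{i<n}2(a_i-a_{i+1})t\le\frac\eta4 .$$

By the coarea formula, $t$ can be chosen so that its interfaces have total measure at most $8(n-1)L|D|/\eta$. For $\lambda\ge32(n-1)L/\eta^2$, we conclude that

$$\min MS_n\le\lambda|D|\,(W_n+\eta/2).$$

Now take an ordered global minimizer $(\ell,c)$. On each phase of positive measure, $c_i$ is the mean of $f$. Merging phases $i$ and $i+1$ therefore raises the total squared error by at most $|D|(c_i-c_{i+1})^2/4$. It follows that

$$W_{n-1}\le W_n+\frac\eta2+\frac{(c_i-c_{i+1})^2}{4},$$

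so every gap is at least $\gamma=\sqrt{2\eta}$. With $r=\gamma/(4L)$ and $\lambda\ge KL/\eta^2$,

$$\lambda\gamma^2r\ge\frac{K(2\eta)^{3/2}}{4\eta^2}=\frac K{\sqrt{2\eta}}\ge K .$$

Claim 2 shows that $(\ell,c)$ is consistent. □

**Remark:** Unlike Theorem 1, Theorem 3 restricts both the image and $\lambda$. For $\alpha<\infty$ its threshold comes from compactness and is not explicit. For discontinuous images or smaller $\lambda$, we claim for (12) only the guarantees of Theorem 2.
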